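# Minimax Optimal Two-Timescale Actor-Critic for the Linear Quadratic Regulator under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Duan, Liang and Zhao (2023) proved that two-timescale actor-critic (AC) solves the linear quadratic regulator (LQR) with $\mathcal O(\epsilon^{-2.5})$ samples. They assume Gaussian noise, stationary sampling and stable iterates. We remove all three assumptions by redesigning the critic, and we determine the optimal rate. Suppose that the noise has only a conditional $p$-th moment, $1<p\le2$, and that an adversary corrupts $M$ transitions. From a stabilizing gain and one on-policy trajectory, our model-free algorithm finds an $\epsilon$-optimal policy with probability $1-\delta$ after
$$\mathcal O\big(\epsilon^{-p/(2p-2)}(\log(1/\delta)+M)\big)$$
transitions. Its step sizes involve no system constants, and a matching lower bound holds for all algorithms. In particular, finite variance suffices for the optimal Gaussian rate $\epsilon^{-1}\log(1/\delta)$. A new critic is necessary: under finite variance, every stable method that sees the trajectory only through the usual quadratic features needs $\exp(\Omega(\epsilon^{-1/2}))$ transitions.

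## 1 Introduction

Actor-critic methods (Konda and Tsitsiklis 1999) improve a policy using a value function that is learned alongside it. In the two-timescale form, both are updated once per iteration, and the actor takes the smaller step. LQR is the standard problem for studying this interaction on unbounded state and action spaces.

Chen et al. (2023) established global convergence of single-sample two-timescale AC for LQR with complexity $\mathcal O(\epsilon^{-2.5})$. Other model-free methods now reach $\tilde{\mathcal O}(\epsilon^{-1})$, as Table 1 shows.

| Reference | Sampling | Process noise | Stability | Complexity |
|---|---|---|---|---|
| Chen et al. (2023) | stationary draws | Gaussian | assumed | $\mathcal O(\epsilon^{-2.5})$ |
| Chen, Duan and Zhao (2024) | stationary draws | Gaussian | assumed | $\mathcal O(\epsilon^{-2})$ |
| Zeng and Doan (2024) | independent draws | Gaussian | assumed | $\tilde{\mathcal O}(\epsilon^{-1})$ |
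| Zhou and Lu (2023) | batches | Gaussian | assumed | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| Ju, Kotsalis and Lan (2022) | Markovian, double loop | Gaussian | proved | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| Li and Xie (2026) | restarted rollouts | none in the main setting | proved | $\tilde{\mathcal O}(\epsilon^{-1}\mathrm{polylog}\frac1\delta)$ |
| This paper | one trajectory | finite variance | proved | $\Theta(\epsilon^{-1}\log\frac1\delta)$ |
| This paper | one trajectory | $p$-th moment, $M$ attacks | proved | $\Theta(\epsilon^{-\frac p{2p-2}}(\log\frac1\delta+M))$ |

*Table 1: Model-free algorithms for LQR.*

The LQR cost is finite as soon as the noise has finite variance. The usual temporal difference (TD) error, however, is quadratic in the noise, so its own variance requires a fourth moment. This leads to our question: *can two-timescale AC attain the optimal rate with no more moments than are needed to define the problem?*

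### 1.1 Main Contribution

- **An optimal AC algorithm.** We prove the last two rows of Table 1, together with stability of every iterate (Theorems 1 and 2). There is no projection, replay buffer or model estimate. Even for Gaussian noise, the bound has no $\log(1/\epsilon)$ factor and has the optimal dependence on $\delta$.

- **Two lower bounds.** No algorithm improves the dependence on $\epsilon$, $\delta$ or $M$, even if it is model-based and uses unbounded inputs (Theorem 3). Methods based on quadratic features are exponentially slower under finite variance (Theorem 4). Hence clipping or retuning the classical critic cannot give our result.

- **An unbiased sampler.** From a constant number of consecutive transitions on average, we form an exactly unbiased sample of the mean successor of any chosen state-action pair. Two such samples give a TD error that never squares a noise vector. No mixing argument is needed.

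### 1.2 Related Work

**Actor-Critic methods for LQR.** Fazel et al. (2018) proved the landscape properties that we use, and Yang et al. (2019) analyzed double-loop AC. Our objective and natural-gradient actor are those of Yang et al. and Chen et al. (2023). The closest single-loop rate is that of Zeng and Doan (2024). Na and Lee (2026) prove stability and geometric convergence of a single-loop iteration based on Bellman updates. Tu and Recht (2019) show polynomial gaps between particular model-free and model-based methods under Gaussian noise.

**Robust estimation.** System identification under heavy tails or attacks is studied by Kanakeri and Mitra (2025), Kim and Lavaei (2026), Yang and Shin (2026), and Ruwanpathirana and Tyagi (2026). These works estimate the model. We know of no earlier model-free LQR guarantee at the rates above.

**Sources of the techniques.** Our sampler combines the Kaczmarz-type weights of online debiasing (Deshpande et al. 2018) with randomized truncation, or Russian roulette (see Rhee and Glynn 2015). Using two successors recalls the double sampling of Baird (1995). Truncation and rare-spike lower bounds are standard in mean estimation (Bubeck, Cesa-Bianchi and Lugosi 2013; Devroye et al. 2016). Cayci and Eryilmaz (2023) use clipping in TD learning with heavy-tailed rewards. Averaging follows Polyak and Juditsky (1992) and Mokkadem and Pelletier (2006).

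**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a polynomial, it is the Euclidean norm of the coefficients. The map $\mathrm{svec}$ sends symmetric matrices, with the Frobenius norm, isometrically to vectors. We write $\mathrm{clip}_\tau(y)=\max\{-\tau,\min\{y,\tau\}\}$.

## 2 Preliminaries

### 2.1 The Linear Quadratic Regulator Problem

The state $x_t\in\mathbb R^d$, action $u_t\in\mathbb R^k$ and cost $c_t$ satisfy
$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t+w_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
Here $x_0$ is fixed, $Q,R\succ0$, $\varepsilon_t$ is noise, and $w_t$ is an attack. The learner observes states and costs, and does not know $A,B,Q,R$. Put
$$n=d+k,\quad z_t=(x_t,u_t),\quad \Theta=[A\ \ B],\quad \Sigma=\mathrm{diag}(Q,R),\quad \phi(z)=\mathrm{svec}(zz^\top).$$

The policy $\pi_K$ plays $u_t=-Kx_t+\sigma\zeta_t$, where $\sigma>0$ and $\zeta_t\sim\mathcal N(0,I_k)$. Let $\mathbb K$ be the set of gains for which $A-BK$ has spectral radius below one. Fix $D_0\succ0$ and put $D_\sigma=D_0+\sigma^2BB^\top$. For $K\in\mathbb K$, define
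$$D_K=D_\sigma+(A-BK)D_K(A-BK)^\top,\qquad P_K=Q+K^\top RK+(A-BK)^\top P_K(A-BK),$$
$$J(K)=\mathrm{Tr}(P_KD_\sigma)+\sigma^2\mathrm{Tr}(R).$$
Set $J=\infty$ outside $\mathbb K$.

This is the objective of Chen et al. (2023). It equals the long-run average cost under any martingale-difference noise with covariance $D_0$. If the training noise has infinite variance or is attacked, $J$ measures performance under nominal noise. Its minimizer $K^*$ does not depend on $D_0$.

### 2.2 Actor-Critic for LQR

Up to an additive constant, the Q-function of $\pi_K$ is $z^\top\Omega_Kz$, where $\Omega_K=\Sigma+\Theta^\top P_K\Theta$. Define
$$F_K=\begin{bmatrix}I_d\\-K\end{bmatrix},\qquad L_K=F_K\Theta,\qquad \mathcal T_K\Omega=\Sigma+L_K^\top\Omega L_K,\qquad E(K,\Omega)=\Omega^{22}K-\Omega^{21},$$
with blocks corresponding to $(x,u)$. Then $P_K=F_K^\top\Omega_KF_K$ and $\mathcal T_K\Omega_K=\Omega_K$. The natural gradient is, up to a constant factor, $E_K=E(K,\Omega_K)$. It vanishes at $K^*$.

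**Lemma 1** (Fazel et al. 2018; Yang et al. 2019; proofs also in Chen et al. 2023). *For $K,K'\in\mathbb K$,*
$$J(K')-J(K)=-2\mathrm{Tr}\big(D_{K'}(K-K')^\top E_K\big)+\mathrm{Tr}\big(D_{K'}(K-K')^\top\Omega_K^{22}(K-K')\big),\tag{1}$$
$$J(K)-J(K^*)\le \|D_{K^*}\|\,\|E_K\|_F^2/\sigma_{\min}(R).\tag{2}$$

Write $\Omega_*=\Omega_{K^*}$, $L_*=L_{K^*}$ and $R_*=\Omega_*^{22}\succeq R$. Identity (1) gives
$$J(K)-J(K^*)=\mathrm{Tr}\big(D_K(K-K^*)^\top R_*(K-K^*)\big).\tag{3}$$

## 3 Natural Actor-Critic with Synthetic Samples

Each transition supplies two linear observations, which we write as pairs $(f_t,o_t)$.

- The *state* pair is $(z_t,x_{t+1})$, with coefficient $W=\Theta$.
- The *cost* pair is $(\phi(z_t),c_t)$, with coefficient $W=\mathrm{svec}(\Sigma)^\top$.

Given a unit vector $r$, Algorithm 1 estimates $Wr$. It subtracts from $r$ a multiple of each incoming regressor and adds the same multiple of the observation to its output. The remainder of $r$ is then either rescaled to unit length or discarded, with probabilities that preserve its mean.

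> **Algorithm 1:** $\mathrm{Synth}(\text{type},r,K)$
>
> Set $Y=0$. Repeat until $r=0$:
> 1. Choose $u_t\sim\pi_K(\cdot\mid x_t)$ at the current state.
> 2. Set $\lambda_t=\langle r,f_t\rangle/(1+\|f_t\|^2)$ and $r^-=r-\lambda_tf_t$.
> 3. Toss a coin. With probability $\|r^-\|$, set $r\leftarrow r^-/\|r^-\|$. Otherwise set $r\leftarrow0$.
> 4. Apply $u_t$, observe $o_t$, and set $Y\leftarrow Y+\lambda_to_t$ and $t\leftarrow t+1$.
>
> Return $Y$.

All calls share one trajectory and one clock $t$. The critic queries a uniformly random unit vector $v\in\mathbb R^n$ and uses the whitened feature
$$\psi(v)=\tfrac{n(n+2)}2vv^\top-\tfrac n2I_n .$$

> **Algorithm 2: Two-timescale natural AC**
>
> Input: $K_0\in\mathbb K$, a symmetric $\Omega_0$, step sizes $\alpha,\beta$, and a threshold $\tau$.
>
> For $i=0,1,\dots$, until $T$ transitions have been used:
> 1. Draw $v_i$ uniformly from the unit sphere.
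> 2. Obtain $\hat c_i=\mathrm{Synth}(\text{cost},\phi(v_i),K_i)$.
> 3. Obtain $X_i$ and then $X_i'$ from two calls to $\mathrm{Synth}(\text{state},v_i,K_i)$.
> 4. TD error: $\Delta_i=\hat c_i+(F_{K_i}X_i)^\top\Omega_i(F_{K_i}X_i')-v_i^\top\Omega_iv_i$.
> 5. Critic: $\Omega_{i+1}=\Omega_i+\beta\,\mathrm{clip}_\tau(\Delta_i)\,\psi(v_i)$.
> 6. Actor: $K_{i+1}=K_i-\alpha(\Omega_i^{22}K_i-\Omega_i^{21})$.
>
> Let $m_1$ and $m_2$ count the iterations completed within $\lfloor T/2\rfloor$ and $T$ transitions. Return the averages $\bar K,\bar\Omega$ over $m_1\le i<m_2$, or the current iterates if this range is empty.

Each iteration makes one critic step from one TD error, and one actor step. The synthetic sample takes the place of the stationary draw in Chen et al. (2023). It uses several transitions, but Theorem 1 shows that their average number is bounded, and $T$ counts all of them. Every transition is read once, and the memory is $\mathcal O(n^2)$.

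## 4 Main Theory

Let $\mathcal F_t$ contain everything generated up to and including $z_t$ and the coin at time $t$. The variables $\varepsilon_t,w_t$ are generated next. The learner's random draws use fresh randomness, independent of everything generated earlier.

**Assumption 1.** *There are $p\in(1,2]$ and $\nu,\mu,r_0>0$ such that, for all $t\ge0$ and all polynomials $q$ of degree at most two,*
$$\mathbb E[\varepsilon_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|\varepsilon_t\|^p\mid\mathcal F_t]\le\nu^p,\qquad \mathbb E\big[q(\varepsilon_t)^2\mathbf 1\{\|\varepsilon_t\|\le r_0\}\mid\mathcal F_t\big]\ge\mu\|q\|^2 .$$

The last condition is nondegeneracy, and plays the role of a positive definite Gaussian covariance. It holds whenever the conditional laws dominate a fixed nonzero measure with a density, because a nonzero polynomial vanishes only on a null set. Thus every centered i.i.d. noise with a density and a $p$-th moment qualifies. Independence and symmetry are not required.

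**Assumption 2.** *At most $M$ of $w_0,\dots,w_{T-1}$ are nonzero, and $\sum_{t<T}\log(1+\|w_t\|)\le\sqrt{MT}$.*

An attack may depend on everything generated before it, including $\varepsilon_t$. All $M$ attacks may have size $e^{\sqrt{T/M}}-1$. The ordinary problem is the case $M=0$.

Fix any exponents $0<a<b\le1/2$. For $\delta\in(0,1/8]$, set
$$N=\frac T{\log(1/\delta)+M},\qquad \eta=N^{-(1-1/p)},\qquad \tau=N^{1/p},\qquad \alpha=\frac{\eta^{-a}}T,\qquad \beta=\frac{\eta^{-b}}T .\tag{4}$$
Both $\beta$ and $\alpha/\beta=\eta^{b-a}$ tend to zero as $N\to\infty$.

Below, $c,C,N_0$ are positive constants, and $c,C$ may change between lines. They depend only on $A,B,Q,R,D_0,\sigma,x_0,K_0,\Omega_0,p,\nu,\mu,r_0,a,b$, uniformly over compact sets of admissible values. They do not depend on $T,\delta,M$.

We begin with stability and the critic.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and run Algorithm 2 with the parameters (4). If $N\ge N_0$, then with probability at least $1-\delta$:*

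1. *$J(K_i)\le J(K_0)+1$ for all $i\le m_2$, so every gain is stabilizing.*
2. *$\min\{m_1,m_2-m_1\}\ge cT$.*
3. *$\max_{m_1\le i\le m_2}\|\Omega_i-\Omega_{K_i}\|^2\le C\eta^{2(1-b)}$ and $\|\bar\Omega-\Omega_*\|^2\le C\eta^2$.*

The main result concerns the actor.

**Theorem 2.** *Under the same conditions, with probability at least $1-\delta$, the conclusions of Theorem 1 hold together with*
$$J(\bar K)-J(K^*)\le C\eta^2=C\left(\frac{\log(1/\delta)+M}T\right)^{2-2/p},\qquad J(K_{m_2})-J(K^*)\le C\eta^{2(1-a)} .$$

For $p=2$ and $M=0$, the sample complexity is $\mathcal O(\epsilon^{-1}\log(1/\delta))$. The exponent $p/(2p-2)$ stays below $2.5$ for every $p>5/4$.

Chen et al. (2023) bound an expectation, assuming that all gains lie in a compact subset of $\mathbb K$. Under that assumption, with $p=2$ and $M=0$, taking $\delta=1/T$ gives an expected last-iterate gap of $\mathcal O((\log T/T)^{1-a})$. Here $a>0$ is arbitrarily small. Their bound is $\mathcal O(T^{-2/5})$ for the best iterate.

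The rate for $\bar K$ cannot be improved.

**Theorem 3.** *Fix $p\in(1,2]$. There are a compact family of stable systems and constants $\nu,\mu,r_0,c>0$ with the following property. Let $\delta\le1/8$, let $M\ge0$ be an integer, and let $N\ge10$. For every learner that observes $T$ transitions under arbitrary adaptive inputs and returns $\hat K$, some system in the family, with disturbances satisfying Assumptions 1 and 2, has*
$$\mathbb P\big(J(\hat K)-J(K^*)\ge c\eta^2\big)>\delta .$$
*For $p=2$ and $M=0$, the noise can be taken i.i.d. Gaussian.*

We next explain why the critic had to change. Call a learner *quadratic* if it satisfies two conditions.

- It plays $u_t=-K_tx_t+\sigma_t\zeta_t$ with $\sigma_t\in[0,\sigma]$, where $(K_t,\sigma_t)$ is a function of $\phi(z_0),\dots,\phi(z_{t-1})$, $x_tx_t^\top$ and an independent random seed.
- Its output $\hat K$ is a function of the same data at $t=T$.

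Costs and Gaussian policy scores are functions of $\phi$. The class therefore contains REINFORCE, zeroth-order methods, and AC with any TD or least-squares critic on the features $\phi$, when these are run along a trajectory. It also contains their clipped, projected and averaged versions. Algorithm 2 lies outside the class because its state calls use $z_t$ and $x_{t+1}$ with their signs.

**Theorem 4.** *Fix $K_{\max}\in(0,1)$. There is $c=c(K_{\max},\sigma)>0$ such that the following holds for every $T\ge25$ and every quadratic learner. For some scalar system with $A\in[0,1/2]$, $B=Q=R=1$ and no attacks,*
$$\mathbb P\Big(\max_{t<T}|K_t|>K_{\max}\ \text{ or }\ J(\hat K)-J(K^*)\ge\frac c{\log^2T}\Big)\ge\frac25 .$$
*The noise has conditional variance exactly $D_0=2$ and satisfies Assumption 1 with $p=2$ and absolute constants.*

On these same systems, Algorithm 2 started at $K_0=0$ remains uniformly stable and has error $\mathcal O(\log(1/\delta)/T)$, with probability $1-\delta$. The noise in Theorem 4 has a state-dependent shape, and we do not claim this theorem for i.i.d. noise.

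**Proof Sketch** (Theorems 1 and 2):

1. Without attacks, the sampler is exactly unbiased. Its $p$-th moment is bounded uniformly over the starting state, and the TD error inherits this bound.
2. The critic therefore follows the exact Bellman recursion, up to perturbations whose partial sums are $\mathcal O(\eta T)$.
3. A deterministic Lyapunov argument shows that such perturbations cannot destabilize the actor. After a transient, both errors are $\mathcal O(\sqrt\eta)$.
4. The linearization error is then $\mathcal O(\eta)$. Summing the linearized recursions bounds the averaged errors by $\mathcal O(\eta)$.

## 5 Conclusion and Discussion

Two-timescale AC can solve LQR from one trajectory at the minimax rate in accuracy, confidence and number of attacks, for every moment order $p\in(1,2]$. Under finite variance, the usual quadratic features discard information that is needed for any polynomial rate.

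Our algorithm needs a stabilizing initial gain and the values $T,\delta,p,M$. We have not optimized the dependence on dimension or conditioning, and we report no experiments. Sharpening that dependence is a natural next step.

## A Proof of Main Theorems

For the analysis, we let Algorithm 2 continue beyond time $T$, with $w_t=0$ for $t\ge T$. In the upper-bound proofs, $N_0$ is increased finitely many times without further comment. Propositions are proved in Appendix B and lemmas in Appendix C.

### A.1 Convergence of Critic

Define
$$\mathcal K=\{K:J(K)\le J(K_0)+1\},\qquad s=\beta\eta T=\eta^{1-b}\le\sqrt\eta .$$
For symmetric $Z$, define the norm
$$\|Z\|_K=\min\{y\ge0:-y\Omega_K\preceq Z\preceq y\Omega_K\}.$$

**Lemma 2.** *The set $\mathcal K$ is compact. It has a compact neighborhood $\mathcal K^+\subset\mathbb K$ on which $P_K,D_K,\Omega_K,E_K$ are bounded and Lipschitz, and on which $\|\cdot\|_K$ is uniformly equivalent to $\|\cdot\|$. There is $\kappa\in(0,1)$ such that, for $K,K'\in\mathcal K^+$,*
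$$\|L_K^\top ZL_K\|_K\le(1-\kappa)\|Z\|_K,\qquad \|Z\|_{K'}\le(1+C\|K-K'\|)\|Z\|_K,$$
$$c\|K-K^*\|^2\le J(K)-J(K^*)\le C\|K-K^*\|^2 .$$

**Lemma 3.** *If $v$ is uniform on the unit sphere and $Z$ is symmetric, then $\mathbb E[(v^\top Zv)\psi(v)]=Z$.*

The first two propositions describe the sampler. Let $H_t\in\mathcal F_{t+1}$ be the event that $w_t\ne0$ or that the call running at time $t$ ends at time $t$ or $t+1$.

**Proposition 1** (Stopping probability). *If the call running at time $t$ uses a gain in $\mathcal K$, then*
$$\mathbb P(H_t\mid\mathcal F_t)\ge c(1+\|z_t\|^2)^{-j},$$
*where $j=1$ for a state call and $j=2$ for a cost call.*

**Proposition 2** (Unbiased sampling). *Consider a call with unit input $r$ and gain in $\mathcal K$. Let $\mathcal H$ be the history at its start. The call ends almost surely. There is a variable $\tilde Y$, determined by the history at its end, such that*
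$$\mathbb E[\tilde Y\mid\mathcal H]=Wr,\qquad \mathbb E[\|\tilde Y\|^p\mid\mathcal H]\le C,$$
*and $\tilde Y$ equals the output whenever the call contains no attack.*

Define the perturbation $\xi_i$ by writing the updates as
$$\Omega_{i+1}=\Omega_i+\beta(\mathcal T_{K_i}\Omega_i-\Omega_i+\xi_i),\qquad K_{i+1}=K_i-\alpha E(K_i,\Omega_i).\tag{5}$$
Put $S_i=\sum_{j<i}\xi_j$ and
$$\bar\omega=1+\big(2+\|\Omega_0-\Omega_{K_0}\|_{K_0}\big)\max_{K\in\mathcal K}\|\Omega_K\| .$$
Let $\iota$ be the first index at which $K_i\notin\mathcal K$ or $\|\Omega_i\|>\bar\omega$, with $\iota=\infty$ if there is none. By Proposition 2, every iteration $i<\iota$ is completed almost surely.

**Proposition 3** (Accumulated perturbation). *There is a constant $C_1$ such that, with probability at least $1-\delta/4$,*
$$\max_{i\le\min\{\iota,T\}}\|S_i\|\le C_1\eta T .$$

**Proposition 4** (Deterministic stability). *Suppose that (5) holds for $i<m$, that $\max_{i\le m}\|S_i\|\le C_1\eta T$, and that $N\ge N_0$. Then, for all $i\le m$,*
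$$K_i\in\mathcal K,\qquad \|\Omega_i\|\le\bar\omega,\qquad \|K_i-K^*\|+\|\Omega_i-\Omega_{K_i}\|\le C(e^{-c\alpha i}+s).$$

**Proposition 5** (Number of iterations). *If $N\ge N_0$, then with probability at least $1-3\delta/4$, either $\iota\le T$ or $\min\{m_1,m_2-m_1\}\ge cT$.*

**Proof of Theorem 1.** Work on the intersection of the events in Propositions 3 and 5, which has probability at least $1-\delta$. Apply Proposition 4 with $m=\min\{\iota,T\}$. It shows that $m\ne\iota$, so $\iota>T\ge m_2$. This proves part 1, and part 2 follows from Proposition 5.

Let $i_0=\lceil m_1/2\rceil$. For $i_0\le i\le m_2$, we have
$$e^{-c\alpha i}\le \exp(-c\eta^{-a})\le\eta\le s .$$
Proposition 4 therefore gives the first bound in part 3. It also shows that
$$\tilde K_i=K_i-K^*,\qquad \tilde\Omega_i=\Omega_i-\Omega_*$$
are $\mathcal O(s)$ on this range.

Since $E(K^*,\Omega_*)=0$, completing the square gives
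$$F_K^\top\Omega_*F_K=P_{K^*}+(K-K^*)^\top R_*(K-K^*).$$
The Bellman residual thus has no term of first order in $\tilde K_i$:
$$\mathcal T_{K_i}\Omega_i-\Omega_i=L_*^\top\tilde\Omega_iL_*-\tilde\Omega_i+\mathcal O(s^2).$$
Sum the critic recursion over $j\le i<l$, where $i_0\le j\le l\le m_2$. This yields
$$\sum_{i=j}^{l-1}\big(\tilde\Omega_i-L_*^\top\tilde\Omega_iL_*\big)=\frac{\tilde\Omega_j-\tilde\Omega_l}\beta+S_l-S_j+\mathcal O(s^2T).$$
The right side is $\mathcal O(\eta T)$, because $s/\beta=\eta T$ and $s^2\le\eta$. By Lemma 2, the map $Z\mapsto Z-L_*^\top ZL_*$ has a bounded inverse. Hence
$$\Big\|\sum_{i=j}^{l-1}\tilde\Omega_i\Big\|\le C\eta T .\tag{6}$$
Take $(j,l)=(m_1,m_2)$ and divide by $m_2-m_1\ge cT$. ∎

### A.2 Convergence of Actor

**Proof of Theorem 2.** We stay on the same event. Expanding the actor direction gives
$$E(K_i,\Omega_i)=R_*\tilde K_i+E(K^*,\tilde\Omega_i)+\tilde\Omega_i^{22}\tilde K_i .$$
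For $i_0\le i\le m_2$, let
$$\Gamma_i=\sum_{j=i_0}^{i-1}\big(E(K^*,\tilde\Omega_j)+\tilde\Omega_j^{22}\tilde K_j\big).$$
The map $E(K^*,\cdot)$ is linear, so (6) and $s^2\le\eta$ imply $\|\Gamma_i\|\le C\eta T$. The actor recursion becomes
$$\tilde K_{i+1}+\alpha\Gamma_{i+1}=(I-\alpha R_*)(\tilde K_i+\alpha\Gamma_i)+\alpha^2R_*\Gamma_i .$$
Since $\|I-\alpha R_*\|\le1-c\alpha$, iteration gives
$$\|\tilde K_i\|\le Ce^{-c\alpha(i-i_0)}+C\alpha\eta T .$$
For $i\ge m_1$, we have $i-i_0\ge cT$, so the exponential is at most $\eta$. Therefore
$$\|\tilde K_i\|\le C\alpha\eta T=C\eta^{1-a},\qquad m_1\le i\le m_2 .\tag{7}$$
Now sum the actor recursion and use (7):
$$R_*\sum_{i=m_1}^{m_2-1}\tilde K_i=\frac{\tilde K_{m_1}-\tilde K_{m_2}}\alpha-(\Gamma_{m_2}-\Gamma_{m_1})=\mathcal O(\eta T).$$
Thus $\|\bar K-K^*\|\le C\eta$, and in particular $\bar K\in\mathcal K^+$. Lemma 2 converts this bound and (7) into the two cost bounds. ∎

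### A.3 Lower Bounds

**Proof of Theorem 3.** For $\theta\in[0,1/2]$, take
$$A_\theta=\begin{bmatrix}1/2&1\\0&\theta\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=D_0=I_2,\qquad R=1,\qquad x_0=0 .$$

*Separation.* Let $P$ solve the Riccati equation. Its entry $P_{11}$ is the positive root of $P_{11}=1+P_{11}/(4+4P_{11})$, so it does not depend on $\theta$. The optimal gain is
$$K^*_\theta=(1+P_{11})^{-1}\big(P_{11}/2,\ P_{11}+\theta P_{12}\big).$$
Put $\ell=1/(2+2P_{11})$. The $(1,2)$ entry of $P=Q+(A_\theta-BK^*_\theta)^\top PA_\theta$ reads $P_{12}=\ell(P_{11}+\theta P_{12})$. Hence the second entry of $K^*_\theta$ is
$$\frac{P_{11}}{(1+P_{11})(1-\ell\theta)},$$
and $\|K^*_\theta-K^*_0\|\ge c\theta$. By (3), no gain has a gap below $c\theta^2$ in both systems $0$ and $\theta$. Call a gap below this level a success.

*The disturbances.* Set
$$\gamma=\max\Big\{\frac{\log(1/(2\delta))}{2T},\frac M{4T}\Big\}\in\Big[\frac1{8N},\frac1{2N}\Big],\qquad \theta=\tfrac12\gamma^{1-1/p}\ge c\eta .$$
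Let $U_t$ be uniform on $[-1,1]^2$ and let $\chi_t$ be Bernoulli with mean $\gamma$, all independent. System $0$ has $\varepsilon_t=U_t$ and no attack. In system $\theta$, put
$$g_t=\big(0,\ \theta x_{t,2}\mathbf 1\{|x_{t,2}|\le1\}\big)^\top,\qquad \varepsilon_t=U_t+(\chi_t/\gamma-1)g_t .$$
This noise is centered. Its $p$-th moment is bounded by an absolute constant, because $\theta^p(\gamma^{1-p}+1)\le2$. When $\chi_t=0$, it is uniform on a square of side two containing $[-1/2,1/2]^2$. Thus Assumption 1 holds with fixed constants.

At the first $M$ times with $\chi_t=1$, the adversary plays $w_t=-g_t/\gamma$. If $M\ge1$, then $\|w_t\|\le2T/M$ and $T/M\ge10$. Assumption 2 follows from $\log(1+2y)\le\sqrt y$ for $y\ge10$.

*Coupling.* Use the same $U_t$ and the same learner seed in both systems. On the event $\mathcal E=\{\sum_{t<T}\chi_t\le M\}$, induction shows that $|x_{t,2}|\le1$ and that both runs obey
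$$x_{t+1}=A_0x_t+Bu_t+U_t .$$
They therefore return the same gain.

If the first term defines $\gamma$, then $\mathbb P(\mathcal E)\ge(1-\gamma)^T\ge e^{-2\gamma T}=2\delta$. Otherwise Markov's inequality gives $\mathbb P(\mathcal E)\ge3/4\ge2\delta$. The event $\mathcal E$ is independent of the run on system $0$. A learner that succeeds there with probability at least $1-\delta$ therefore fails on system $\theta$ with probability at least $2\delta(1-\delta)>\delta$.

*Gaussian case.* For $p=2$ and $M=0$, use $\mathcal N(0,I_2)$ noise and
$$\theta^2=\frac{\log(1/(4\delta))}T\in\Big[\frac1{3N},\frac1N\Big].$$
Whatever the inputs, the divergence between the two runs is
$$\mathrm{KL}=\frac{\theta^2}2\sum_{t<T}\mathbb E_0[x_{t,2}^2]\le \frac{T\theta^2}2 .$$
The inequality of Bretagnolle and Huber (1979) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Here this is at least $\sqrt\delta>2\delta$. ∎

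**Proof of Theorem 4.** Let $x_0=0$ and set
$$h=2\sqrt{\log T},\qquad X=\frac{2(1+\sigma)h}{1-K_{\max}},\qquad \theta=\frac1{2X^2}\le\frac{1-K_{\max}}2 .$$
We compare $A=0$ with $A=\theta$. The optimal gains are $0$ and $\theta P/(1+P)\ge\theta/2$, where $P\ge1$ solves the Riccati equation. By (3), every gain has a gap of at least $\theta^2/16=c/\log^2T$ in one of the two systems.

*The noise.* Given $z_t$, put $m_A=Ax_t+u_t$ and $\bar m=\max\{|m_0|,|m_\theta|\}$. If $|m_0^2-m_\theta^2|>1$, use $\mathcal N(0,2)$ noise. Otherwise, in system $A$, let
$$x_{t+1}=\varsigma_t(\bar m+g_t)+\varsigma_t'\chi_tT\sqrt{1+m_A^2-\bar m^2}.$$
The four new variables are conditionally independent:

- $g_t$ is standard Gaussian;
- $\chi_t$ is Bernoulli with mean $T^{-2}$;
- $\varsigma_t'$ is a uniform sign;
- $\varsigma_t$ is a sign with mean $m_A/\bar m$, read as zero if $\bar m=0$.

Then $x_{t+1}$ has conditional mean $m_A$ and conditional second moment $m_A^2+2$. So the noise is centered with variance two.

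Take $\mathrm{sign}(0)=1$. With probability at least $1/4$, we have $\chi_t=0$ and $\varsigma_t=\mathrm{sign}(m_A)$. In that case the noise is a unit-variance Gaussian whose mean has modulus
$$\bar m-|m_A|\le\sqrt{\bar m^2-m_A^2}\le1 .$$
All the conditional laws thus dominate a fixed multiple of Lebesgue measure on $[-1,1]$. This verifies Assumption 1.

*Coupling.* Give both runs the same seed and the same $g_t,\chi_t$. In each run, let $\zeta_t=\mathrm{sign}(x_t)\zeta_t'$, where $\zeta_t'$ is a common standard Gaussian sequence. Since $\phi$ is even,
$$\phi(z_t)=\phi\big(|x_t|,\,-K_t|x_t|+\sigma_t\zeta_t'\big),\qquad |m_A|=\big|(A-K_t)|x_t|+\sigma_t\zeta_t'\big| .\tag{8}$$
Let $\mathcal E$ be the event that $\chi_t=0$ and $|g_t|,|\zeta'_t|\le h$ for all $t<T$. A union bound gives $\mathbb P(\mathcal E)\ge1-5/T\ge4/5$.

Work on $\mathcal E$. Suppose that both runs have the same past features and the same $|x_t|\le X$. They then choose the same $(K_t,\sigma_t)$. If $|K_t|>K_{\max}$, the event in the theorem occurs in both runs.

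Otherwise, (8) shows that they have the same $\phi(z_t)$ and the same $\bar m$, with
$$\bar m\le(K_{\max}+\theta)X+\sigma h\le X-h .$$
Moreover $|m_0^2-m_\theta^2|\le2\theta X^2=1$. Both runs therefore have $|x_{t+1}|=|\bar m+g_t|\le X$.

By induction, on $\mathcal E$ either both runs exceed $K_{\max}$ or both return the same gain. The event in the theorem then occurs in at least one run. Its probabilities in the two systems sum to at least $4/5$. ∎

## B Proof of Propositions

**Proof of Proposition 1.** For a unit vector $r$ and a regressor $f$,
$$\|r^-\|^2=1-\frac{\langle r,f\rangle^2(2+\|f\|^2)}{(1+\|f\|^2)^2}\le1-\frac{\langle r,f\rangle^2}{1+\|f\|^2}.$$
The stopping probability $h(r,f)=1-\|r^-\|$ therefore satisfies
$$1\ge h(r,f)\ge\frac{\langle r,f\rangle^2}{2(1+\|f\|^2)} .\tag{9}$$

Next, let $q(\varepsilon,\zeta)$ be a polynomial of degree at most two. Expand it as $\sum_lq_l(\varepsilon)\hat q_l(\zeta)$. Here the $\hat q_l$ form an orthonormal basis of the polynomials of degree at most two, for the Gaussian measure restricted to the unit ball. Independence of $\zeta_{t+1}$ and Assumption 1 give
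$$\mathbb E\big[q(\varepsilon_t,\zeta_{t+1})^2\mathbf 1\{\|\varepsilon_t\|\le r_0,\|\zeta_{t+1}\|\le1\}\mid\mathcal F_t\big]\ge\mu\sum_l\|q_l\|^2\ge c\|q\|^2 .\tag{10}$$

Whether the call ends at time $t$ is determined by $\mathcal F_t$, and if it does, $H_t$ is certain. Otherwise its next residual $r$ and its gain $K$ are $\mathcal F_t$-measurable. When $w_t=0$, the next state-action pair equals
$$\tilde z=L_Kz_t+U\begin{pmatrix}\varepsilon_t\\\zeta_{t+1}\end{pmatrix},\qquad U=\begin{bmatrix}I_d&0\\-K&\sigma I_k\end{bmatrix}.$$
When $w_t\neq0$, the event $H_t$ holds. Writing $f(z)=z$ or $f(z)=\phi(z)$ according to the type of call, we obtain
$$\mathbb P(H_t\mid\mathcal F_t)\ge\mathbb E[h(r,f(\tilde z))\mid\mathcal F_t].$$

The polynomial $q=\langle r,f(\tilde z)\rangle$ has degree $j$ in $(\varepsilon_t,\zeta_{t+1})$. Its leading homogeneous part is $\langle r,f(U\,\cdot)\rangle$. Since $\|r\|=1$ and $U^{-1}$ is bounded on $\mathcal K$, we have $\|q\|\ge c$. On the event in (10), we also have $1+\|f(\tilde z)\|^2\le C(1+\|z_t\|^2)^j$. Combining (9) and (10) proves the claim. ∎

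**Proof of Proposition 2.** All expectations are conditional on $\mathcal H$.

*Termination.* If the call never ends, the state eventually follows
$$x_{t+1}=(A-BK)x_t+\sigma B\zeta_t+\varepsilon_t .$$
This recursion is stable, and its inputs have bounded conditional first moments. Fatou's lemma, applied to its solution, gives $\liminf_t\|z_t\|<\infty$ almost surely on this event. Proposition 1 then gives $\sum_t\mathbb P(H_t\mid\mathcal F_t)=\infty$. By the conditional Borel–Cantelli lemma, $H_t$ occurs infinitely often. This is impossible for an unending call with finitely many attacks.

*The regressors.* From now on, sums run over the times of the call. Let $r_t$, $r_t^-$ and $r_{t+1}$ be the residual before step $t$, after the subtraction, and after the coin. Put $e_t=r_{t+1}-r_t^-$ and $h_t=h(r_t,f_t)$. The final residual is zero, so telescoping gives
$$\sum_t\lambda_tf_t=r+\sum_te_t .$$
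Given everything before the coin, $e_t$ has mean zero and second moment $h_t(1-h_t)$. The call ends exactly once, so $\mathbb E\sum_th_t=1$. Hence $\sum_te_t$ is the limit of an $L^2$-bounded martingale. It has mean zero and second moment at most one.

For a cost call, $Y=W\sum_t\lambda_tf_t$, and we take $\tilde Y=Y$.

*The noise.* For a state call, let $\mathbf 1_t$ indicate that the call is running at time $t$ and has had no attack before $t$. Define
$$\tilde Y=\Theta\sum_t\lambda_tz_t+\sum_t\mathbf 1_t\lambda_t\varepsilon_t .$$
This equals $Y$ if the call has no attack. The coefficient $\mathbf 1_t\lambda_t$ is $\mathcal F_t$-measurable. Since $|\lambda_t|\le1$, inequality (9) and Proposition 1 give
$$|\lambda_t|^p\le|\lambda_t|\le\frac{\langle r_t,z_t\rangle^2+1}{2(1+\|z_t\|^2)}\le h_t+C\,\mathbb P(H_t\mid\mathcal F_t).$$
Also $\sum_t\mathbf 1_t\mathbf 1_{H_t}\le3$, because only the last two times and the first attacked time of the call can contribute. Therefore
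$$\mathbb E\sum_t\mathbf 1_t|\lambda_t|^p\le C .$$

For real martingale differences $Z_t$ and $1\le p\le2$, von Bahr and Esseen (1965) prove $\mathbb E|\sum Z_t|^p\le2\sum\mathbb E|Z_t|^p$. Applied to each coordinate, this shows that the martingale $\sum_t\mathbf 1_t\lambda_t\varepsilon_t$ is bounded in $L^p$ by a constant. As $p>1$, it is uniformly integrable, and its limit has mean zero. Both claims follow. ∎

**Proof of Proposition 3.** Let $\mathcal G_i$ be the history just before $v_i$ is drawn. For $i<\iota$, define $\tilde\Delta_i$ by replacing $\hat c_i,X_i,X_i'$ in $\Delta_i$ with the variables $\tilde c_i,\tilde X_i,\tilde X_i'$ of Proposition 2.

Condition first on the start of the third call and then on the start of the second. This gives
$$\mathbb E[\tilde X_i\tilde X_i'^\top\mid\mathcal G_i,v_i]=\Theta v_iv_i^\top\Theta^\top,\qquad \mathbb E[\|\tilde X_i\|^p\|\tilde X_i'\|^p\mid\mathcal G_i,v_i]\le C .$$
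Also $\mathbb E[\tilde c_i\mid\mathcal G_i,v_i]=v_i^\top\Sigma v_i$. Hence
$$\mathbb E[\tilde\Delta_i\mid\mathcal G_i,v_i]=v_i^\top(\mathcal T_{K_i}\Omega_i-\Omega_i)v_i .$$
By Lemma 3 and the bounds on $K_i,\Omega_i$,
$$\mathbb E[\tilde\Delta_i\psi(v_i)\mid\mathcal G_i]=\mathcal T_{K_i}\Omega_i-\Omega_i,\qquad \mathbb E[|\tilde\Delta_i|^p\mid\mathcal G_i]\le C .$$

Put $\Psi_i=\mathrm{clip}_\tau(\tilde\Delta_i)\psi(v_i)$ and split
$$\xi_i=\big(\mathrm{clip}_\tau(\Delta_i)\psi(v_i)-\Psi_i\big)+\mathbb E\big[\Psi_i-\tilde\Delta_i\psi(v_i)\mid\mathcal G_i\big]+\big(\Psi_i-\mathbb E[\Psi_i\mid\mathcal G_i]\big).$$

The first term vanishes unless the iteration contains an attack. Its partial sums are therefore at most $C\tau M$.

The second term has norm at most $C\tau^{1-p}$, since $|y-\mathrm{clip}_\tau(y)|\le|y|^p\tau^{1-p}$.

The third term, set to zero for $i\ge\iota$, is a martingale difference bounded by $C\tau$. Its entries have conditional variance at most $C\tau^{2-p}$. We use the inequality of Freedman (1975). If a real martingale starts at zero, has increments bounded by $L$, and has total conditional variance at most $V$, then its maximum modulus is at most $\sqrt{2Vy}+Ly$ with probability at least $1-2e^{-y}$. Apply this to each entry with $y=\log(8n^2/\delta)$.

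With probability at least $1-\delta/4$, we conclude that
$$\max_{i\le\min\{\iota,T\}}\|S_i\|\le C\Big(\tau\big(M+\log\tfrac1\delta\big)+T\tau^{1-p}+\sqrt{T\tau^{2-p}\log\tfrac1\delta}\Big).$$
By (4), each of the three terms in parentheses is at most $T\tau/N=\eta T$. ∎

**Proof of Proposition 4.** Define
$$Z_i=\Omega_i-\beta S_i-\Omega_{K_i},\qquad y_i=\|Z_i\|_{K_i},\qquad E_i=E_{K_i}.$$
We show by induction that $K_i\in\mathcal K$ and $y_i\le y_0+1$. Since $\|\beta S_i\|\le C_1s\le1$, these statements imply $\|\Omega_i\|\le\bar\omega$.

Suppose that they hold through an index $i<m$. Then
$$\|E(K_i,\Omega_i)-E_i\|\le C(y_i+s),\qquad \|K_{i+1}-K_i\|\le C\alpha(\|E_i\|+y_i+s)\le C\alpha .\tag{11}$$
In particular, $K_{i+1}\in\mathcal K^+$.

*Critic step.* From (5) and $\mathcal T_{K_i}\Omega_{K_i}=\Omega_{K_i}$,
$$Z_{i+1}=(1-\beta)Z_i+\beta L_{K_i}^\top Z_iL_{K_i}+\beta^2(L_{K_i}^\top S_iL_{K_i}-S_i)+\Omega_{K_i}-\Omega_{K_{i+1}} .$$
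Lemma 2 and the bound on $y_i$ give
$$y_{i+1}\le(1-\kappa\beta)y_i+C\beta s+C\|K_{i+1}-K_i\| .$$
Using (11) and the smallness of $\alpha/\beta$, we obtain
$$y_{i+1}\le(1-\kappa\beta/2)y_i+C\beta s+C\alpha\|E_i\| .\tag{12}$$
Thus $y_{i+1}\le\max\{y_i,C(s+\alpha/\beta)\}\le y_0+1$. By convexity of the square, (12) also gives
$$y_{i+1}^2\le(1-\kappa\beta/2)y_i^2+C\beta s^2+C(\alpha^2/\beta)\|E_i\|^2 .\tag{13}$$

*Actor step.* Apply (1), using $D_0\preceq D_{K_{i+1}}\preceq CI$, the first bound in (11), and Young's inequality. For small $\alpha$,
$$J(K_{i+1})-J(K_i)\le-c\alpha\|E_i\|^2+C_2\alpha(y_i^2+s^2).\tag{14}$$

*Combination.* Let
$$V_i=J(K_i)-J(K^*)+\frac{2(C_2+1)}\kappa\,\frac\alpha\beta\,y_i^2 .$$
Inequalities (13) and (14) yield
$$V_{i+1}-V_i\le-\alpha\big(c-C(\alpha/\beta)^2\big)\|E_i\|^2-\alpha y_i^2+C\alpha s^2\le-c\alpha V_i+C\alpha s^2 .$$
The last step uses (2) and the smallness of $\alpha/\beta$. The same inequality holds at all earlier indices, so
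$$V_{i+1}\le e^{-c\alpha(i+1)}V_0+Cs^2\le J(K_0)-J(K^*)+1 .$$
Hence $K_{i+1}\in\mathcal K$, which closes the induction.

The bound on $V_i$ and Lemma 2 give $\|K_i-K^*\|+\|E_i\|\le C(e^{-c\alpha i}+s)$. Inserting this into (12),
$$y_i\le e^{-\kappa\beta i/2}y_0+Cs+C\alpha\sum_{j<i}e^{-\kappa\beta(i-1-j)/2}e^{-c\alpha j}\le C(e^{-c\alpha i}+s),$$
because $c\alpha\le\kappa\beta/4$. Finally, $\|\Omega_i-\Omega_{K_i}\|\le C(y_i+s)$. ∎

**Proof of Proposition 5.** Let $K(t)$ be the gain used at time $t$.

*Most states are bounded.* Suppose that $\iota>T$. For $t\le T$, the gains $K(t)$ lie in $\mathcal K$, and consecutive gains differ by at most $C\alpha$. Hence
$$(A-BK(t))^\top P_{K(t)}(A-BK(t))\preceq P_{K(t)}-Q\preceq(1-c)P_{K(t)},\qquad P_{K(t+1)}\preceq(1+C\alpha)P_{K(t)} .$$
For small $\alpha$, the closed loop therefore contracts in the norms $(x^\top P_{K(t)}x)^{1/2}$. So there is a constant $\gamma_0\in(0,1)$ with
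$$\|z_t\|\le C+C\sum_{j\le t}\gamma_0^{t-j}g_j,\qquad g_j=\max\{\|\varepsilon_j\|,\|\zeta_j\|,\|w_j\|\}.$$

Fix $\Lambda\ge1$. Say that $j\le t$ *spoils* $t$ if $g_j>\Lambda\gamma_0^{-(t-j)/2}$. At an unspoiled time, $\|z_t\|\le C_3\Lambda$ for a constant $C_3$. The number of times spoiled by $j$ is at most
$$\mathbf 1\{g_j>\Lambda\}\Big(1+\frac{2\log(g_j/\Lambda)}{\log(1/\gamma_0)}\Big)\le C\log\Big(1+\frac{\|\varepsilon_j\|^p+\|\zeta_j\|^p}{\Lambda^p}\Big)+C\log(1+\|w_j\|),$$
where $C$ does not depend on $\Lambda$. Successive conditioning gives
$$\mathbb E\prod_{j<T}\Big(1+\frac{\|\varepsilon_j\|^p+\|\zeta_j\|^p}{\Lambda^p}\Big)\le e^{CT/\Lambda^p}.$$
Apply Markov's inequality and Assumption 2. Outside an event of probability $\delta/4$, the number of spoiled times $t<T$ is at most
$$C\big(T\Lambda^{-p}+\log(4/\delta)+\sqrt{MT}\big)\le CT(\Lambda^{-p}+N^{-1/2}).$$
Choose the constant $\Lambda$, and then $N_0$, so that this is at most $T/8$.

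*Bounded states end calls.* Let $G_t=\mathbf 1\{\|z_t\|\le C_3\Lambda,\ K(t)\in\mathcal K\}$, which is $\mathcal F_t$-measurable. Proposition 1 implies
$$\mathbb E[\exp(-\mathbf 1_{H_t})\mid\mathcal F_t]\le e^{-cG_t}.$$
Let $\mathcal I$ be either half of $\{0,\dots,T-1\}$, split at $\lfloor T/2\rfloor$. Markov's inequality for the resulting exponential supermartingale shows that, outside an event of probability $\delta/4$,
$$\sum_{t\in\mathcal I}\mathbf 1_{H_t}\ge c\sum_{t\in\mathcal I}G_t-\log(4/\delta).$$

Exclude the three exceptional events and suppose that $\iota>T$. Then $\sum_{t\in\mathcal I}G_t\ge T/4$ for each half. If $n_{\mathcal I}$ calls end in $\mathcal I$, the left side above is at most $2n_{\mathcal I}+M+1$. Since $M+\log(1/\delta)=T/N$, we get $n_{\mathcal I}\ge cT$ for $N\ge N_0$. Every third call completes an iteration, which proves the claim. ∎

## C Proof of Auxiliary Lemmas

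**Proof of Lemma 2.** On $\mathcal K$, the matrix $P_K$ is bounded because $D_\sigma\succ0$. The gain is then bounded because $K^\top RK\preceq P_K$. Any limit of pairs $(K,P_K)$ with $K\in\mathcal K$ solves the Lyapunov equation with $P\succeq Q\succ0$. The limiting gain is therefore stabilizing and belongs to $\mathcal K$. So $\mathcal K$ is compact.

The set $\mathbb K$ is open, and $P_K,D_K,\Omega_K,E_K$ are smooth on it. They are thus bounded and Lipschitz on any compact neighborhood $\mathcal K^+\subset\mathbb K$ of $\mathcal K$.

Choose $\kappa\in(0,1)$ with $\Sigma\preceq\Omega_K\preceq\Sigma/\kappa$ on $\mathcal K^+$. This gives the equivalence of norms, as well as
$$L_K^\top\Omega_KL_K=\Omega_K-\Sigma\preceq(1-\kappa)\Omega_K .$$
The map $Z\mapsto L_K^\top ZL_K$ preserves the semidefinite order, so the contraction bound follows. Lipschitz continuity and $\Omega_{K'}\succeq\Sigma$ give $\Omega_K\preceq(1+C\|K-K'\|)\Omega_{K'}$, which compares the two norms. The cost bounds follow from (3). ∎

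**Proof of Lemma 3.** The moments of the uniform distribution on the sphere are
$$\mathbb E[v^\top Zv]=\frac{\mathrm{Tr}Z}n,\qquad \mathbb E[(v^\top Zv)vv^\top]=\frac{2Z+(\mathrm{Tr}Z)I_n}{n(n+2)} .$$
Substituting them into the definition of $\psi$ cancels the trace terms and leaves $Z$. ∎
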